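# APPROXIMATION BY POLYNOMIALS WITH NONNEGATIVE, MONOTONE OR CONVEX BERNSTEIN COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A necessary and sufficient condition is given for a continuous nonnegative, nondecreasing or convex function on $[0,1]$ to be approximable at a prescribed rate by polynomials whose Bernstein coefficients have the same shape. The rate may be any negative power of the degree, in uniform or pointwise form, times any power of the logarithm. No smoothness or strict inequality is assumed. The condition is local, and involves polynomials of one fixed degree and a logarithm which depends on the function. A special case replaces an inverse theorem stated by Lorentz in 1963 and later disproved by Holtz, Nazarov and Peres. The corresponding criterion for differences of order four or more is false. Rudin's question whether Butzer's polynomials preserve convexity is answered in the negative.

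## PART 1: BERNSTEIN COEFFICIENTS

### Introduction.

This work asks how fast a convex function can be approximated by polynomials whose Bernstein coefficients form a convex sequence. The same question is treated for nonnegative and for nondecreasing sequences.

The question comes from Rudin's report [10] on the smoothing of data. He notes that convex coefficients guarantee a convex polynomial by finitely many linear inequalities, but sets this representation aside because it misses some convex polynomials. He later points out that the Bernstein polynomials $B_nf$ converge only like $1/n$. He asks whether the faster combinations of Butzer [3] retain the shape of $f$, and calls for a study of the order of convergence.

For approximation by arbitrary convex polynomials the order is now well understood; see the survey [6]. The representation which Rudin set aside has meanwhile come into use in computation and statistics [1], [12]. Its order of convergence follows different laws.

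The closest earlier work concerns nonnegative coefficients and strictly positive functions. Put $\Delta_n(t)=\sqrt{t(1-t)/n}+1/n$. Lorentz [8] obtained the error $O(\Delta_n^\beta)$ for a strictly positive function of Hölder smoothness $\beta$, and stated a converse without proof. Holtz, Nazarov and Peres [5] showed that this converse is false. For nonintegral $\beta$ they recovered the Hölder class under a stronger requirement, namely that the approximations be the partial sums of a series whose terms have nonnegative coefficients. We know of no earlier description of the class in Lorentz's own problem, or of its analogues for monotone and convex coefficients.

Theorem 2.1 describes all three classes, for rates of power and logarithmic type. It combines two effects. Where a convex function is well curved, its coefficients have room to oscillate, and degree $n$ is worth as much as an unconstrained degree $\sqrt{n\log n}$. Where the curvature is small the logarithm fades, and the manner in which the curvature vanishes restricts the rate.

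Part 1 states the theorem and develops the inequalities which connect a polynomial with its coefficients. Part 2 contains the proof and its consequences. One of these is that convex coefficients give the order $n^{-2}$ for every convex function of class $C^4$, and no better order for $(t-\frac12)^4$.

Several ingredients have precedents. The metric on $[0,1]$ and the dyadic summations are those of the classical theory [4]. Undoing a smoothing operator and then repairing the signs is a device used for Gaussian mixtures in [7]. A bound of the type $\exp(m^2/n)$ for Bernstein coefficients, with an additional power of $n$, occurs in [11]. Lemma 4.2 is a weighted version without that power.

### 1. Definitions and Notation.

Let $I=[0,1]$, and let $\|\cdot\|_J$ be the maximum norm on an interval $J$ of length $|J|$. A polynomial of degree $\le n$ has a unique expansion

$$p=\sum_{i=0}^n c_i(p)\,b_{n,i},\qquad b_{n,i}(t)=\binom ni t^i(1-t)^{n-i}.$$

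The $c_i(p)$ will be called its coefficients in degree $n$. Coefficients on $J$ are defined by an affine change of variable.

Except at the end of Section 10, $q$ is $0$, $1$ or $2$, and $f\in C(I)$ is accordingly nonnegative, nondecreasing or convex. Let $K_n(J)$ be the cone of polynomials of degree $\le n$ whose coefficients on $J$ satisfy $\Delta^qc_i\ge0$. The coefficients of $p^{(q)}$ in degree $n-q$ are

$$c_i'(p)=\frac{n!}{(n-q)!}\,\Delta^qc_i(p).$$

Nonnegativity of coefficients survives an increase of the degree and restriction to a subinterval. Hence so does membership in these cones. The substitution $f(t)\mapsto(-1)^qf(1-t)$ exchanges the two endpoints.

Write $E_n(f,J)$ for the distance in $C(J)$ from $f$ to the polynomials of degree $\le n$, and $D_n(f,J)$ for the distance to $K_n(J)$. Put

$$A(f,J)=E_{q-1}(f,J),\qquad E_{-1}(f,J)=\|f\|_J.$$

Let $z(\zeta)=\sin^2(\zeta/2)$, and define $\theta(t)\in[0,\pi]$ by $t=z(\theta(t))$. For $\delta>0$ set

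$$d(t,u)=|\theta(t)-\theta(u)|,\qquad J(t,\delta)=\{u\in I:d(t,u)\le\delta\},\qquad \rho(t,\delta)=\delta\sqrt{t(1-t)}+\delta^2 .$$

Thus $\Delta_n(t)=\rho(t,n^{-1/2})$. Rates of approximation will be measured by

$$\Phi(t,\delta)=\delta^\alpha\rho(t,\delta)^\beta\log^\gamma(e+1/\delta),\qquad \alpha,\beta\ge0,\quad\alpha+\beta>0,\quad\gamma\text{ real}.$$

An integer $k\ge\max(q,\alpha+2\beta)$ is fixed. The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, may depend on $f,k,\alpha,\beta,\gamma$ and on the constants in the hypotheses. They never depend on $n$, $t$ or $\delta$.

The identity $z(\zeta)-z(\theta)=\sin\frac{\zeta-\theta}2\sin\frac{\zeta+\theta}2$ gives two geometric facts. A subinterval of $I$ which contains $t$ and has $d$-length $\delta$ has length $\asymp\rho(t,\delta)$. For $\delta\le1$, the image under $z$ of the disc $|\zeta-\theta(t)|\le\delta$ lies between two discs about $t$ of radii $\asymp\rho(t,\delta)$. Also, for $\lambda\ge1$,

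$$\lambda\le\frac{\rho(t,\lambda\delta)}{\rho(t,\delta)}\le\lambda^2,\qquad \frac{\rho(u,\delta)}{\rho(t,\delta)}\le1+\frac{d(t,u)}\delta,\qquad \lambda^{(\alpha+\beta)/2}\lesssim\frac{\Phi(t,\lambda\delta)}{\Phi(t,\delta)}\lesssim\lambda^{k+1/4}.\tag{1.1}$$

A positive function $v$ is called *$\delta$-moderate* if

$$v(u)\le Cv(t)\bigl(1+d(t,u)/\delta\bigr)^s\qquad(t,u\in I)$$

for fixed $C$ and $s$. Sums, products, minima and real powers of such functions are again $\delta$-moderate. Examples are $\rho(\cdot,\delta)$ and $\Phi(\cdot,\delta)$.

For polynomials $P$ of degree $\le k$, Markov's inequality and the equivalence of norms will be used freely. In particular, $A(P,J)\asymp|J|^q\|P^{(q)}\|_J$, and $\|P\|_J\le(C|J|/|J'|)^k\|P\|_{J'}$ for $J'\subset J$. It follows that

$$A(f,J(t,\delta))\lesssim A(f,J(t,\delta'))+E_k(f,J(t,\delta)),\qquad \delta/2\le\delta'\le\delta.\tag{1.2}$$

**Lemma 1.1:** Let $J'$ be obtained by extending $J$ by $N|J|$ on each side. Let $G$ have degree $\le k-q$ and satisfy $0<\max_{J'}G\le B\min_{J'}G$, where $B\ge1$. If $N\ge N(k,B)$, the coefficients of $G$ on $J$ in degree $k-q$ are positive.

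Proof: For $t\in J$, Markov's inequality gives $\|G-G(t)\|_J\le C_kB\,G(t)/N$. The coefficients of $G-G(t)$ on $J$ obey a bound of the same form. ∎

### 2. The Criterion.

The room which $f$ leaves at the point $t$ and the scale $\delta$ is measured by

$$w(t,\delta)=e+\frac{A(f,J(t,\delta))}{\Phi(t,\delta)}.$$

Put

$$\Lambda(t,\delta)=\log w(t,\delta),\qquad \Psi(t,\delta)=\Phi\bigl(t,\delta\sqrt{\Lambda(t,\delta)}\bigr).$$

By (1.1), $\Phi\lesssim\Psi\lesssim\Phi\,w^{1/4}$.

**Theorem 2.1:** Let $q\in\{0,1,2\}$, and let $f$, $\Phi$ and $k$ be as in Section 1. The following are equivalent.

(a) There are a constant $C$ and polynomials $p_n\in K_n(I)$ such that

$$|f(t)-p_n(t)|\le C\,\Phi(t,n^{-1/2})\qquad(t\in I,\ n\ge1).$$

(b) There is a constant $C$ such that

$$D_k(f,J(t,\delta))\le C\,\Psi(t,\delta)\qquad(t\in I,\ \delta>0).$$

Only large $n$ and small $\delta$ matter. For example, a convex $f$ satisfies $D_n(f,I)=O(n^{-\alpha/2})$ exactly when

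$$D_k(f,J)\le C\,\delta^\alpha\log^{\alpha/2}\Bigl(e+\frac{E_1(f,J)}{\delta^\alpha}\Bigr)\qquad\text{for all }J=J(t,\delta).$$

The proof occupies Sections 5 through 8.

### 3. Polynomials with Nonnegative Coefficients.

For complex $z$ put $t_z=|z|/(|z|+|1-z|)$. If $z=z(\theta+\mathrm i\eta)$ with $\theta,\eta$ real, then

$$|z|+|1-z|=\cosh\eta,\qquad d(t_z,z(\theta))\le|\eta|.\tag{3.1}$$

Indeed, $2|z|=\cosh\eta-\cos\theta$ and $2|1-z|=\cosh\eta+\cos\theta$. Hence $\theta(t_z)=\arccos(\cos\theta/\cosh\eta)$, whose derivative in $\eta$ is at most $1$ in modulus.

**Lemma 3.1:** Let $g$ have nonnegative coefficients in degree $n$.

(1) If $z=z(\theta+\mathrm i\eta)$, then $|g(z)|\le e^{n\eta^2/2}g(t_z)$.

(2) Let $t_0,t_2\in(0,1)$ and $n\,d(t_0,t_2)^2\le1$. Let $t_1$ be their midpoint in the variable $\log\frac t{1-t}$. Then $g(t_1)^2\le2g(t_0)g(t_2)$.

(3) If $p^{(q)}=g$ and $\delta=n^{-1/2}$, then $\rho(t,\delta)^qg(t)\lesssim A(p,J(t,\delta))$.

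Proof: The triangle inequality gives $|g(z)|\le(|z|+|1-z|)^ng(t_z)$, and (1) follows from (3.1).

For (2), note that $\sqrt{t_0t_2}+\sqrt{(1-t_0)(1-t_2)}=\cos(d/2)$, where $d=d(t_0,t_2)$. The Cauchy–Schwarz inequality therefore gives

$$\cos^{2n}(d/2)\,g(t_1)^2\le g(t_0)g(t_2),$$

and $\cos^{2n}(d/2)\ge1-nd^2/4$.

Assertion (3) is trivial for $q=0$. Otherwise put $J=J(t,\delta)$ and $\rho=\rho(t,\delta)$. Each $b=b_{n,i}$ satisfies $b\ge c\,b(t)$ on a subinterval of $J$ of length $\ge c\rho$. If $i/n\notin J$, take the part of $J$ between $t$ and the maximum point $i/n$. If $i/n\in J$, take the middle third of $J$. There $u(1-u)\gtrsim n\rho^2$, and the inequality $\log x\le x-1$ gives

$$\frac{b(u)}{b(i/n)}\ge\exp\Bigl(-\frac{n(u-i/n)^2}{u(1-u)}\Bigr)\ge c.$$

Now the $q$-th difference of $p$ across $J$, with step $|J|/q$, is the integral of $g$ against the indicator of $J$ or against a hat function of height $|J|/2$. It is thus at least $c\rho^qg(t)$. It is also at most $2^qA(p,J)$. ∎

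### 4. Coefficients of Polynomials of Low Degree.

**Lemma 4.1:** Let $R$ have degree $\le m$, and let $|R|\le v$ on $I$, where $v$ is $(1/m)$-moderate. Then for $t\in I$, complex $\zeta$ and each fixed $j$,

$$|R(z(\zeta))|\lesssim v(t)\,e^{2m|\zeta-\theta(t)|},\qquad|R^{(j)}(t)|\lesssim v(t)\,\rho(t,1/m)^{-j}.$$

Proof: Put $\xi=\zeta-\theta(t)$. The function $R(z(\zeta))e^{\mathrm im\xi}(1-\mathrm im\xi)^{-s}$ is bounded and analytic in the upper half-plane. It is $O(v(t))$ on the real axis, and hence throughout the half-plane. The lower half-plane is symmetric. The second bound follows by Cauchy's estimate on a disc of radius $c\rho(t,1/m)$. ∎

**Lemma 4.2:** Let $\delta=n^{-1/2}$ and $\sqrt n\le m\le n/30$. Let $R$ have degree $\le m$, and let $|R|\le v$ on $I$, where $v$ is $\delta$-moderate. Then, in degree $n$ and with $t_i=i/n$,

$$|c_i(R)|\lesssim e^{30m^2/n}v(t_i),\qquad\rho(t_i,\delta)^q\,|c_i'(R)|\lesssim e^{30m^2/n}v(t_i).$$

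Proof: The first bound is clear for $i=0,n$. Otherwise put $t=t_i$, and for real $\tau$ let $X=1-t+te^{\mathrm i\tau}$ and $z=te^{\mathrm i\tau}/X$. Then

$$X^nR(z)=\sum_jc_j(R)\,b_{n,j}(t)\,e^{\mathrm ij\tau}.\tag{4.1}$$

Write $z=z(\zeta)$, with $0\le\operatorname{Re}\zeta\le\pi$ and $\eta=\operatorname{Im}\zeta$. Since $t_z=t$, (3.1) gives $\cosh\eta=1/|X|$ and $|\zeta-\theta(t)|\le2|\eta|$. Use Lemma 4.1 and the inequality $\log\cosh\eta\ge\frac13\min(\eta^2,|\eta|)$. For $m\le n/24$ they yield

$$|X^nR(z)|\lesssim v(t)\,|X|^{n/2}e^{4m|\eta|}(\cosh\eta)^{-n/2}\le v(t)\,|X|^{n/2}e^{24m^2/n}.$$

Since $|X|^2=1-4t(1-t)\sin^2(\tau/2)$, Stirling's formula gives

$$\int_{-\pi}^\pi|X|^{n/2}d\tau\lesssim(nt(1-t))^{-1/2}\lesssim b_{n,i}(t).$$

Taking the $i$-th Fourier coefficient in (4.1) proves the first bound, with $24$ in place of $30$.

By Lemma 4.1, $|R^{(q)}|\lesssim(m^2/n)^q\,v\,\rho(\cdot,\delta)^{-q}$. Apply the preceding argument to $R^{(q)}$ in degree $n-q$, and note that $d(i/n,\,i/(n-q))\lesssim\delta$. This gives the second bound. ∎

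## PART 2: THE ORDER OF CONVERGENCE

### 5. Necessity.

In this section (a) is assumed. Put $\mu=1/(2k+2)$. The local estimate will first be proved under a provisional restriction on the growth of $\Lambda$.

**Lemma 5.1:** Let $t\in I$, $\delta>0$ and $L\ge1$. Suppose that $\Lambda(t,r)\le L+(r/\delta)^\mu$ for all $r\ge\delta$. Then

$$D_k(f,J(t,\delta))\lesssim\Phi(t,\delta\sqrt L),$$

with a constant independent of $L$.

Proof: Put $J=J(t,\delta)$, $\theta=\theta(t)$ and $\sigma=\delta\sqrt L$. Let $H$ be a large constant, to be fixed below. If $H\sigma>\frac12$ the assertion is trivial. Otherwise choose a power of two, $n$, with $H\sigma\le n^{-1/2}<2H\sigma$. For each power of two $m$ with $2\le m\le n$, put

$$Q=p_m-p_{m/2},\qquad\delta_m=m^{-1/2},\qquad\lambda=\delta_m/\sigma\ge H,\qquad r=\delta_m\sqrt L=\lambda\delta L.$$

For real $\zeta$, (a) and (1.1) give

$$|Q(z(\zeta))|\lesssim\Phi(t,\delta_m)\bigl(1+|\zeta-\theta|/\delta_m\bigr)^\beta.\tag{5.1}$$

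It will now be shown that for complex $\zeta$,

$$|Q(z(\zeta))|\le\Phi(t,\delta_m)\exp(C\lambda^\mu L)\qquad\text{if }|\zeta-\theta|\le r.\tag{5.2}$$

If $r>1$, then $m\le mr\le mr^2=L$. In that case (5.2) follows from (5.1), because $Q(z(\zeta))$ is a trigonometric polynomial of degree $\le m$.

Let $r\le1$, and let $p$ be $p_m$ or $p_{m/2}$. By Lemma 3.1(1), on the disc $|p^{(q)}(z(\zeta))|\le e^{L/2}\|p^{(q)}\|_{J(t,2r)}$. By Lemma 3.1(3), (1.1) and (a),

$$\rho(t,r)^q\|p^{(q)}\|_{J(t,2r)}\lesssim L^qA(p,J(t,3r))\lesssim L^C\,\Phi(t,\delta_m)\,w(t,3r).$$

The hypothesis gives $\log w(t,3r)\lesssim\lambda^\mu L$. The images of the radii of the disc have length $\lesssim\rho(t,r)$. Integration along them proves (5.2) for $Q-T$, where $T$ is the Taylor polynomial of $Q$ at $t$ of degree $q-1$. By (5.1), $T$ satisfies a bound of the same form on $J(t,r)$, and hence on the disc. This proves (5.2).

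Apply the two-constants theorem in the upper half of the disc to

$$Q(z(\zeta))\bigl(1-\mathrm i(\zeta-\theta)/\delta_m\bigr)^{-\beta}.$$

The harmonic measure of the semicircle at $\zeta$ is $O(|\zeta-\theta|/r)$. Hence, with symmetry for the lower half,

$$|Q(z(\zeta))|\lesssim\Phi(t,\delta_m)\qquad\text{if }|\zeta-\theta|\le\frac r{\lambda^\mu L}=\lambda^{1-\mu}\delta.$$

This radius is at least $H^{1/2}\delta$ and at most $\delta_m$. Since $(1-\mu)(k+1)=k+\frac12$, Cauchy's estimate and (1.1) give

$$|Q^{(k+1)}(u)|\lesssim\lambda^{-1/4}\,\Phi(t,\sigma)\,|J|^{-k-1}\qquad\text{if }|u-t|\le cH^{1/2}|J|,$$

with $c$ absolute. The values of $\lambda$ form a geometric progression, and $p_1^{(k+1)}=0$. Summation over $m$ shows that on the same range

$$|p_n^{(k+1)}(u)|\lesssim\Phi(t,\sigma)\,|J|^{-k-1}.\tag{5.3}$$

Let $N=N(k)\ge1$ be large, and let $\hat J$ consist of the points of $I$ within $2N|J|$ of $J$. Its $d$-length is $O(N\delta)$. Fix $H$ so that this $d$-length is at most $n^{-1/2}$ and (5.3) holds on $\hat J$. Every Taylor polynomial $P$ of $p_n$ of degree $k$, centered in $\hat J$, now satisfies $\|f-P\|_J\lesssim\Phi(t,\sigma)$. It remains to meet the constraint. Put $g=p_n^{(q)}$.

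Suppose first that $\hat J$ contains an endpoint of $I$, say $\hat J=[0,h]$. Then $nh\le\frac14$. Center $P$ at $0$. Then $P^{(q)}$ is a nonnegative combination of the products $u^iT_i(u)$, $i\le k-q$, where $T_i$ is the Taylor polynomial of $(1-u)^{n-i}$ of degree $k-q-i$. The coefficients of $T_i$ on $[0,h]$ are at least $2-e^{nh}>0$. Hence $P\in K_k(\hat J)\subset K_k(J)$.

Suppose next that $\hat J$ contains neither endpoint. Let $J'$ extend $J$ by $N|J|$ on each side, and center $P$ at $t$. By (5.3), $|P^{(q)}-g|\le b$ on $J'$, where $b=C\Phi(t,\sigma)|J|^{-q}$. The polynomial $G=P^{(q)}+2b$ is then within a factor $2$ of $g+2b$ on $J'$.

Apply Lemma 3.1(2) to $g+2b$. Take for $t_0$ a minimum point of $G$ on $J'$, and let $t_2$ run over $J'$. Since $u(1-u)$ varies on $J'$ by a factor of at most $16$, the point $t_1$ runs over an interval of length at least $|J'|/32$. Therefore

$$(\max_{J'}G)^2\le C_k\,\min_{J'}G\,\max_{J'}G,$$

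with $C_k$ independent of $N$. Lemma 1.1 now determines $N$, and shows that $P(u)+2b(u-t)^q/q!$ belongs to $K_k(J)$. Its distance from $f$ on $J$ is $O(\Phi(t,\sigma))$. ∎

**Proof that (a) implies (b):** Fix $t$, and omit it from $w$ and $\Lambda$. Put

$$\Lambda^*(\delta)=\max_{r\ge\delta}\,(\delta/r)^{\mu/2}\Lambda(r).$$

The maximum exists, since $\Lambda$ is continuous and is bounded for $r\ge1$. For $r\ge\delta$ one has $\Lambda(r)\le\Lambda^*(\delta)^2+(r/\delta)^\mu$. Thus Lemma 5.1 applies at every scale, with $L=(\Lambda^*)^2$. Together with (1.1) and (1.2) it gives

$$w(r)\lesssim w(r')+\Lambda^*(r)^{k+1},\qquad r/2\le r'\le r.\tag{5.4}$$

Let $r$ attain the maximum defining $\Lambda^*(\delta)$. Then $\Lambda^*(r)=\log w(r)$, so the last term of (5.4) can be absorbed. This gives $\Lambda(r)\le\Lambda(r')+C$.

If $r\le2\delta$, take $r'=\delta$. If $r>2\delta$, take $r'=r/2$; maximality gives $\Lambda(r/2)\le2^{-\mu/2}\Lambda(r)$, whence $\Lambda(r)\le C$. In both cases $\Lambda^*(\delta)\lesssim\Lambda(\delta)$.

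The last term of (5.4) can therefore be absorbed for every $r$. Iteration yields

$$\Lambda(r)\le\Lambda(\delta)+C\log(2r/\delta)\le\Lambda(\delta)+C'+(r/\delta)^\mu,\qquad r\ge\delta.$$

A second application of Lemma 5.1, with $L=\Lambda(\delta)+C'$, proves (b). ∎

### 6. Local Polynomials and the Endpoints.

In Sections 6 through 8, (b) is assumed. Choose $P_{t,\delta}\in K_k(J(t,\delta))$ within $C\Psi(t,\delta)$ of $f$ on $J(t,\delta)$.

By (1.2) and (b), $w(t,\delta)\lesssim w(t,\delta')+w(t,\delta)^{1/4}$ for $\delta/2\le\delta'\le\delta$. Since $A$ increases with the interval, it follows that

$$w(u,\delta')\asymp w(t,\delta),\qquad\Psi(u,\delta')\asymp\Psi(t,\delta)\qquad\text{if }d(t,u)\le\delta,\ \ \delta/2\le\delta'\le2\delta.\tag{6.1}$$

In particular $w(\cdot,\delta)$, $\Lambda(\cdot,\delta)$ and $\Psi(\cdot,\delta)$ are $\delta$-moderate, and halving $\delta$ changes $\Lambda$ by $O(1)$.

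The difference $P_{t,2r}-P_{t,r}$ is $O(\Psi(t,r))$ on $J(t,r)$, and has degree $\le k$. Summing such differences over $r=2^l\delta$ gives, for some fixed $s$,

$$|f(u)-P_{t,\delta}(u)|\lesssim\Psi(t,\delta)\bigl(1+d(t,u)/\delta\bigr)^s\qquad(u\in I).\tag{6.2}$$

At an endpoint, at most one power of $t$ of order $\ge q$ is significant.

**Lemma 6.1:** For $\delta=2^{-l}$ write $P_{0,\delta}(t)=\sum_{j\le k}x_j\,(t/\delta^2)^j$. There is an integer $j_0\in[q,k]$, independent of $l$, such that

(1) $|x_j|\lesssim\Psi(0,\delta)$ for $q\le j<j_0$;

(2) $|x_j|\le C\Psi(0,\delta)+o\bigl(A(f,J(0,\delta))\bigr)$ for $j>j_0$, as $l\to\infty$.

Proof: Put $a=\alpha/2+\beta$ and $\Psi_l=\Psi(0,2^{-l})$. Let $y_{j,l}=4^{jl}x_j$ be the coefficient of $t^j$. Then

$$|y_{j,l+1}-y_{j,l}|\lesssim4^{jl}\Psi_l.$$

Since $\Lambda$ changes by $O(1)$ at each step, $\Psi_{l'}/\Psi_l$ equals $4^{-a(l'-l)}$ up to a factor polynomial in $1+|l'-l|$. For $j>a$, summation from $0$ to $l$ gives $|x_j|\lesssim\Psi_l$. For $j<a$, the limit $y_j=\lim_ly_{j,l}$ exists, and $|x_j-4^{-jl}y_j|\lesssim\Psi_l$.

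If $y_j=0$ whenever $q\le j<a$, take $j_0=\max(q,\lceil a\rceil)$. Both assertions follow.

Otherwise let $j_0$ be the least $j\in[q,a)$ with $y_j\ne0$. Then (1) holds. The same summation shows that $x_j=o(4^{-j_0l})$ for every $j>j_0$, and also $\Psi_l=o(4^{-j_0l})$. Hence $A(f,J(0,\delta))\asymp4^{-j_0l}$, and (2) follows. ∎

Let $j_1$ be the corresponding integer at $t=1$. Let $Z$ be the space of polynomials $p$ such that $p^{(j)}(0)=0$ for $q\le j<j_0$, and $p^{(j)}(1)=0$ for $q\le j<j_1$.

**Lemma 6.2:** There are an integer $C_0$ and linear operators $W_m$, $m\ge k$, from the bounded measurable functions on $I$ into $Z$, with these properties.

(1) $W_mh$ has degree $\le C_0m$, and $W_mh=h$ if $h\in Z$ has degree $\le m$.

(2) If $|h|\le v$ and $v$ is $(1/m)$-moderate, then $|W_mh|\lesssim v$.

(3) If $m$ is a power of two, then $|f-W_mf|\lesssim\Psi(\cdot,1/m)$.

Proof: Let $\omega\ge0$ be smooth and even, equal to $1$ on $[-1,1]$, and supported in $[-2,2]$. Put $F_m(\theta)=\sum_j\omega(j/m)e^{\mathrm ij\theta}$. For $|\theta|\le\pi$ and every $s$,

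$$|F_m(\theta)|\le C_s\,m(1+m|\theta|)^{-s}.$$

Convolution of $h(z(\theta))$ with $F_m/2\pi$ defines a polynomial $V_mh$ in $t$ of degree $\le2m$. The operator $V_m$ reproduces polynomials of degree $\le m$ and has property (2).

The polynomial

$$S_m(t)=1-\Bigl(1-(1-t)^{k+1}\frac{F_m(\theta(t))}{F_m(0)}\Bigr)^{k+1}$$

is $1+O(t^{k+1})$ at $0$ and vanishes to order $k+1$ at $1$. It is bounded by $C_s(1+m\theta(t))^{-s}$ for every $s$. Define $W_mh$ by subtracting from $V_mh$ the term

$$S_m(t)\sum_{q\le j<j_0}(V_mh)^{(j)}(0)\,\frac{t^j}{j!}\tag{6.3}$$

and its analogue at $1$. Then $W_mh\in Z$, and (1) holds. Lemma 4.1 gives $|(V_mh)^{(j)}(0)|\lesssim m^{2j}v(0)$, so the decay of $S_m$ proves (2).

For (3), apply $V_m$ to $f-P_{t,1/m}$. By (6.2), $|f-V_mf|(t)\lesssim\Psi(t,1/m)$. At $t=0$, Lemma 4.1 gives in addition

$$|(V_mf-P_{0,1/m})^{(j)}(0)|\lesssim m^{2j}\Psi(0,1/m).$$

By Lemma 6.1(1), $(V_mf)^{(j)}(0)$ obeys the same bound for $q\le j<j_0$. Hence (6.3), with $h=f$, is $O(\Psi(t,1/m))$. The other endpoint is symmetric. ∎

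### 7. An Approximation of Variable Degree.

It suffices to construct $p_n$ when $n$ is a large power of $4$. Put $\delta=n^{-1/2}$, $t_i=i/n$ and $\varepsilon(t)=\Phi(t,\delta)$. The argument $\delta$ will be dropped from $w$, $\Lambda$ and $\rho$. In statements about the $i$-th coefficient, these functions are evaluated at $t_i$.

The polynomial of the next lemma uses, near each point $t$, frequencies up to about $\sqrt{n\Lambda(t)}$.

**Lemma 7.1:** There is a polynomial $p\in Z$ of degree $\le n$ such that $|f-p|\lesssim\varepsilon$ on $I$, and

$$|c_i(p-P)|\le C_H\,\varepsilon w^{1/2},\qquad\rho^q|c_i'(p-P)|\le C_H\,\varepsilon w^{1/2}\tag{7.1}$$

whenever $H\ge1$ and $P=P_{u,r}$ with $d(u,t_i)\le H\delta$ and $\delta\le r\le H\delta$.

Proof: Put $m_l=2^l/\delta$ and $M=30C_0^4+1$. For $l\ge1$ define

$$f_l=W_{m_l}f-W_{m_{l-1}}f,\qquad\Omega_l=\{t:\Lambda(t)\ge M4^{l+1}\},\qquad R_l=W_{C_0m_l}(\mathbf 1_{\Omega_l}f_l),$$

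and let

$$p=W_{m_0}f+\sum_{l\ge1}R_l.$$

Since $\Lambda\lesssim\log n$, the sum is finite, and its terms have degree $O(\sqrt{n\log n})$.

By Lemma 6.2(3), $f=W_{m_0}f+\sum f_l$ uniformly. Since $\Lambda(t,2^{-l}\delta)\lesssim\Lambda(t)+l$, it also gives

$$|f_l(t)|\lesssim\Phi\bigl(t,\,2^{-l}\delta\sqrt{\Lambda(t)+l}\bigr).\tag{7.2}$$

Off $\Omega_l$, (7.2) and (1.1) imply $|f_l|\lesssim\varepsilon v_l$, where

$$v_l=\min(\Lambda/4^l,\,4^l/\Lambda)^\kappa+(l/4^l)^\kappa,\qquad\kappa=(\alpha+\beta)/4.$$

These functions are $\delta$-moderate uniformly in $l$, and $\sum_lv_l\lesssim1$. By Lemma 6.2(1) and (2),

$$|f-p|\le\sum_l\bigl|W_{C_0m_l}(\mathbf 1_{I\setminus\Omega_l}f_l)\bigr|\lesssim\varepsilon\sum_lv_l\lesssim\varepsilon.$$

On $\Omega_l$, (7.2) gives $|f_l|\lesssim\varepsilon w^{1/4}\le\varepsilon w^{1/2}\exp(-M4^l)$. The last expression is $\delta$-moderate, so it bounds $R_l$ on all of $I$, up to a constant. The degree of $R_l$ is at most $C_0^2m_l$. By Lemma 4.2 and the choice of $M$, both $|c_i(R_l)|$ and $\rho^q|c_i'(R_l)|$ are $O(\varepsilon w^{1/2}\exp(-4^l))$. These bounds can be summed.

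Finally, (6.1), (6.2) and Lemma 6.2(3) give

$$|W_{m_0}f-P|(x)\le C_H\,\Psi(t_i,\delta)\bigl(1+d(t_i,x)/\delta\bigr)^s.$$

Lemma 4.2, with $m=C_0m_0$, completes the proof. ∎

### 8. Correction of the Coefficients.

Write $c_i=c_i(p)$ and $c_i'=c_i'(p)$. For the powers $e_j(u)=(u-t_i)^j$, $j\le k$, one has $|e_j(u)|\lesssim\rho^j(1+d(t_i,u)/\delta)^{2j}$. Lemma 4.2 and direct calculation give

$$|c_i(e_j)|\lesssim\rho^j,\qquad|c_i'(e_j)|\lesssim\rho^{j-q},\qquad c_i(e_1)=0,\qquad c_i(e_2)=-\frac{t_i(1-t_i)}{n-1}.\tag{8.1}$$

Expand $P=P_{t_i,\delta}$ in these powers. Only the terms with $j\ge2$ contribute to $c_i(P)-P(t_i)$. Since $q\le2$, their sum is $O(A(P,J(t_i,\delta)))$. Hence (7.1) gives

$$|c_i-f(t_i)|\le C_1\,\varepsilon w\qquad(0\le i\le n).\tag{8.2}$$

Where $w$ is bounded, the coefficients may therefore be replaced by values of $f$. Where $w$ is large, they already have the right shape.

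**Lemma 8.1:** There are constants $H\ge5$ and $w_0$ such that the following holds for large $n$. If $i\le n-q$ and $w(t_i)\ge w_0$, then $\Delta^qc_i\ge0$. If moreover $q=2$ and $H\delta\le\theta(t_i)\le\pi-H\delta$, then $c_i\le f(t_i)$.

Proof: Suppose first that $H\delta\le\theta(t_i)\le\pi-H\delta$. Put $J=J(t_i,H\delta)$, $P=P_{t_i,H\delta}$ and $G=P^{(q)}$. The point $t_i$ divides $J$ into parts of comparable length, and $G$ has nonnegative coefficients on $J$. Also $|J|\gtrsim H\rho$. Hence

$$G(t_i)\ge c\|G\|_J,\qquad|G^{(j)}(t_i)|\le C\|G\|_J(H\rho)^{-j},$$

with $c$ and $C$ independent of $H$. By (8.1),

$$c_i'(P)=G(t_i)+O(\|G\|_J/H).$$

For $q=2$, (8.1) also gives

$$c_i(P)-P(t_i)=-\frac{t_i(1-t_i)}{2(n-1)}\,G(t_i)+O(\rho^2\|G\|_J/H),$$

and here $t_i(1-t_i)/n\asymp\rho^2$. Fix $H$ so that each remainder is at most half its main term.

Now

$$\varepsilon(w-e)=A(f,J(t_i,\delta))\le C\rho^q\|G\|_J+C_H\,\varepsilon w^{1/2}.$$

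For large $w$ this gives $\rho^q\|G\|_J\gtrsim\varepsilon w$. This exceeds the errors in (7.1), and the error $|f-P|(t_i)$, by an arbitrarily large factor. Both assertions follow.

By symmetry, it remains to treat $i\le H^2$. Here $\rho\asymp1/n$, and $\varepsilon$ and $w$ are comparable to their values at $0$. Take $P=P_{0,\delta}=\sum x_j(nt)^j$. By Lemma 6.1,

$$\sum_{j\ge q,\ j\ne j_0}|x_j|\le C\varepsilon w^{1/2}+o(1)\,\varepsilon w\qquad(n\to\infty).$$

For large $w$ and $n$, the definition of $w$ then forces $|x_{j_0}|\gtrsim\varepsilon w$. Since $P^{(q)}\ge0$ on $J(0,\delta)$, $x_{j_0}$ is positive.

The numbers $c_i'((nt)^j)$ are $O(n^q)$. They vanish for $j<q$, and are at least $n^q$ when $0\le j-q\le i$. Thus (7.1) gives $c_i'>0$ for $j_0-q\le i\le H^2$. For $i<j_0-q$ one has $c_i'=0$, because $p\in Z$. ∎

**Proof that (b) implies (a):** Let $\bar t_i$ be the point nearest to $t_i$ in the interval $2H\delta\le\theta\le\pi-2H\delta$. Call $i$ *good* if $w(\bar t_i)\ge w_1$, and *bad* otherwise. By (6.1), the constant $w_1$ can be chosen so that every good index has $w(t_i)\ge w_0$.

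A maximal string of consecutive good indices is a *run*. An end of a run which adjoins a bad index is a *free end*. Since $d(t_i,t_{i+1})\le\pi\delta$, every free end $j$ satisfies $H\delta\le\theta(t_j)\le\pi-H\delta$.

Put $c_i^*=f(t_i)$ for bad $i$. On a run, define $c_i^*$ as follows.

- If $q=0$, let $c_i^*=c_i$.
- If $q=1$, attach to each free end $j$ the constant $\ell_j=f(t_j)$. Truncate $c_i$ from below at the constant of a free left end, and from above at that of a free right end.
- If $q=2$, attach to each free end $j$ a supporting line $\ell_j$ of $f$ at $t_j$. Let $c_i^*$ be the largest of $c_i$ and the values $\ell_j(t_i)$ belonging to this run.

Then $\Delta^qc_i^*\ge0$ for all $i$. For $q=0$ and $q=1$ this is immediate from Lemma 8.1.

For $q=2$, consider three consecutive indices with middle index $j$. If all three lie in one run, $c^*$ is there a maximum of convex sequences. If $j$ is a free end, Lemma 8.1 gives $c_j^*=f(t_j)=\ell_j(t_j)$, while both neighbors lie on or above $\ell_j$. If $j$ is bad, each neighbor is bad or is a free end, so all three values are those of $f$.

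It remains to estimate the change. Every alteration moves $c_i$ toward $f(t_i)$, so $|c_i^*-c_i|\le C_1\varepsilon w$ by (8.2). It will be shown that no alteration occurs once $w(t_i)$ exceeds a constant $w_2$. This is clear for $q=0$, so let $q\ge1$.

Let $H'$ be a large constant. If $w_2$ is large enough in terms of $H'$, (6.1) shows that $i$ is good, and that each free end $j$ of its run has $d(t_i,t_j)\ge H'\delta$. Let $J'$ be the interval of $d$-length $H'\delta$ which leads from $t_i$ toward $t_j$. By monotonicity or convexity, $|f-\ell_j|$ is largest on $J'$ at $t_i$. Comparison with the polynomial $P_{t_i,H'\delta}$ therefore gives

$$|f(t_i)-\ell_j(t_i)|\ge A(f,J')\ge c\,(H')^qA(f,J(t_i,\delta))-C_{H'}\,\varepsilon w^{1/2},$$

with $c$ independent of $H'$. Choose $H'$ so that $c(H')^q>2C_1$, and then choose $w_2$. The right side now exceeds $C_1\varepsilon w$. By (8.2), the bound $\ell_j$ does not affect $c_i$.

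Thus $|c_i^*-c_i|\lesssim\varepsilon(t_i)$ for every $i$, and $p_n=\sum c_i^*b_{n,i}$ belongs to $K_n(I)$. By (1.1),

$$\varepsilon(t_i)\lesssim\varepsilon(t)\bigl(1+|t_i-t|/\rho(t)\bigr)^\beta.$$

The usual binomial moment bound $\sum_i|t_i-t|^\beta b_{n,i}(t)\lesssim\rho(t)^\beta$ now gives $|p_n-p|\lesssim\varepsilon$. Together with Lemma 7.1, this completes the proof of Theorem 2.1. ∎

### 9. Consequences.

Suppose that $f\in C^q(I)$ and $f^{(q)}>0$ on $I$. Then the constraint in (b) is inactive on short intervals. Indeed, the best polynomial of degree $k$ on $J$ is within $o(|J|^q)$ of a Taylor polynomial of degree $q$. Its $q$-th derivative is therefore a positive constant plus $o(1)$, uniformly in the position of $J$.

The first consequence is the inverse theorem in Lorentz's problem.

**Corollary 9.1:** Let $f$ be continuous and strictly positive on $I$. Let $\beta>0$ and $k\ge2\beta$. There exist polynomials $p_n$ with nonnegative coefficients in degree $n$ and $|f-p_n|\le C\Delta_n^\beta$ if and only if

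$$E_k(f,J(t,\delta))\lesssim\rho\bigl(t,\delta\sqrt{\log(1/\delta)}\bigr)^\beta\qquad(t\in I,\ 0<\delta\le\tfrac12).$$

Proof: Take $q=\alpha=\gamma=0$. Then $A\asymp1$, so $\Lambda\asymp\log(1/\delta)$. ∎

On an interval of length $h$, the Hölder bound $h^\beta$ is thus replaced by $(h\sqrt{\log(1/h)})^\beta$ well inside $I$, and by $(h\log(1/h))^\beta$ at an endpoint.

**Corollary 9.2:** Let $q\le2$, $f\in C^q(I)$, $f^{(q)}>0$ on $I$, and $\alpha>2q$. Then

$$D_n(f,I)=O\bigl((n\log n)^{-\alpha/2}\bigr)\quad\text{if and only if}\quad E_m(f,I)=O(m^{-\alpha}).$$

Proof: Take $\beta=0$ and $\gamma=-\alpha/2$. Since $\delta^{2q}\lesssim A\lesssim1$, one has $\Lambda\asymp\log(1/\delta)$ and $\Psi\asymp\delta^\alpha$ for small $\delta$. Thus (b) reads $E_k(f,J(t,\delta))\lesssim\delta^\alpha$.

This is the classical condition for $E_m(f,I)=O(m^{-\alpha})$; compare [4]. Its sufficiency follows by applying $V_m$ as in Lemma 6.2. Its necessity follows by summing the bounds of Lemma 4.1 for the $(k+1)$-st derivatives of the dyadic differences of best approximations. ∎

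For smooth functions the zeros of $f^{(q)}$ decide the rate. The condition in (2) below is a flatness condition of the kind studied, for another purpose, by Ray and Schmidt-Hieber [9].

**Theorem 9.3:** Let $q\le2$, $f\in C^q(I)$ and $g=f^{(q)}\ge0$.

(1) If $f\in C^{q+2}(I)$, then $D_n(f,I)=O(n^{-1-q/2})$.

(2) Let $f\in C^\infty(I)$, $g(0)>0$, $g(1)>0$ and $b>0$. Then $D_n(f,I)=O(n^{-(q+b)/2})$ if and only if

$$g(u)\le C\bigl(g(t)+|u-t|^b\bigr)\qquad(t,u\in I).\tag{9.1}$$

(3) If $g(t)\sim\lambda|t-t_0|^b$ at an interior point $t_0$, with $\lambda,b>0$, then $D_n(f,I)\ge c\,n^{-(q+b)/2}$ for all $n\ge1$.

Proof: (1) The linear interpolant of $g$ at the ends of $J$ has nonnegative coefficients on $J$. Integrating it $q$ times gives $D_k(f,J)\lesssim|J|^{q+2}$. Apply Theorem 2.1 with $\alpha=q+2$ and $\beta=\gamma=0$.

(2) Take $\alpha=q+b$ and $\beta=\gamma=0$. Assume (9.1). Let $J$ be short, and let $T$ be a Taylor polynomial of $g$ of degree $k-q$ centered in $J$. If $J$ is near an endpoint, $T$ has positive coefficients on $J$.

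Otherwise form $J'$ as in Lemma 1.1. By (9.1), the ratio of the maximum to the minimum of $T+2|J'|^b$ on $J'$ is bounded independently of $N$, once $J$ is short enough. For a suitable fixed $N$, this polynomial therefore has positive coefficients on $J$. Integration gives $D_k(f,J)\lesssim|J|^\alpha$, which implies (b).

Conversely, assume (b). Inequality (9.1) needs proof only when $t$ stays away from the endpoints and $\delta=d(t,u)$ is small. Put $J=J(t,\delta)$ and $G=P_{t,\delta}^{(q)}$. Then $G(t)\gtrsim\|G\|_J$, as in Lemma 8.1. Comparison with the Taylor polynomial of $f$ gives $\|g-G\|_J\lesssim\delta^b\Lambda^{\alpha/2}$. Hence $X=\delta^{-b}\|g\|_J$ satisfies

$$X\lesssim\delta^{-b}g(t)+\log^{\alpha/2}(e+CX).$$

It follows that $X\lesssim\delta^{-b}g(t)+1$, which is (9.1).

(3) Suppose not. Since $D_n$ is nonincreasing, there are $p_n\in K_n(I)$, along a sequence $n\to\infty$, with $\|f-p_n\|_I=o(n^{-(q+b)/2})$. Then, in the sense of distributions,

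$$g_n(y)=n^{b/2}\,p_n^{(q)}(t_0+y/\sqrt n)\longrightarrow\lambda|y|^b.$$

Near $t_0$ one has $(\log b_{n,i})''\ge-2Cn$ for every $i$. Thus $e^{Cy^2}g_n(y)$ is, on each fixed bounded interval and for large $n$, a sum of logarithmically convex functions. It is therefore logarithmically convex. Convex functions which converge as distributions converge pointwise. The limit $h$ must then satisfy $h(1)^2\le h(0)h(2)=0$, a contradiction. ∎

In particular, the order $n^{-2}$ holds for every convex $f\in C^4(I)$, and it is the exact order for $(t-\frac12)^4$.

### 10. A Note on Butzer's Polynomials; Remaining Questions.

Butzer's polynomials have the form

$$L_nf=\sum_ja_jB_{d_jn}f,\qquad\sum_ja_j=1,\qquad\sum_ja_j/d_j=0,$$

with finitely many distinct positive integers $d_j$. Rudin's question about them is settled by an elementary example.

**Theorem 10.1:** For every such combination there is a convex polynomial $f$ such that $L_nf$ fails to be convex on $I$ for all large $n$.

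Proof: Let $r\ge2$ be the least positive integer for which $\sigma_r=\sum a_jd_j^{-r}\ne0$. Put $y=t-\frac12$. If $f''=y^{2s}$, then $(B_nf)''(\frac12)$ is a polynomial in $1/n$. By the asymptotics of the binomial moments, its lowest term is $(2s-1)!!\,(4n)^{-s}$.

Take $f''=y^2(1+My^{2r-2})^2$. Since $2r-1>r$,

$$(L_nf)''(\tfrac12)=\sigma_r\bigl(\kappa+2M\,(2r-1)!!\,4^{-r}\bigr)n^{-r}+O(n^{-r-1}),$$

where $\kappa$ does not depend on $M$. A suitable real $M$ makes the leading term negative. ∎

The definitions of Sections 1 and 2 make sense for every $q$, but some restriction on $q$ is needed.

**Theorem 10.2:** Let $q\ge4$, $f(t)=(t-\frac12)_+^{q-1}$ and $\Phi=\delta^{q-1}$. Then (b) holds and (a) fails.

Proof: Polynomials of degree $<q$ lie in every $K_k(J)$, so $D_k(f,J)\le|J|^{q-1}$. This gives (b).

Suppose (a) held. Then $\|f-p_n\|_I=o(1/n)$. With $\varphi=t^q(1-t)^q$, integration by parts gives

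$$\int_Ip_n^{(q)}\varphi\,dt\to(q-1)!\,\varphi(\tfrac12)>0,\qquad\int_I(t-\tfrac12)^2\,p_n^{(q)}\varphi\,dt=o(1/n).$$

But $p_n^{(q)}\varphi$ is a nonnegative combination of beta densities with parameter sum $n+q+2$. Each of these has second moment at least $1/(4(n+q+3))$ about $\frac12$. This is a contradiction. ∎

Truncated powers serve a similar purpose in the negative results of Bondarenko and Prymak [2].

Three questions are not settled here. The first is whether Theorem 2.1 holds for $q=3$. The second is the description of rates faster than every power of $n$, for which a fixed local degree $k$ is no longer adequate. The third is the corresponding problem in several variables.
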